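# Recovery of Binary Signals from Optimally Few Designed Circulant Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples of a convolution with a 0/1 filter are needed to recover a binary signal of length $N$, when the filter and the sampling set may be designed and $o(N)$ zeros may be appended to the signal. The answer is $(2+o(1))N/\log_2N$, the same as for arbitrary 0/1 matrices. One filter serves all $2^N$ signals, and the decoder runs in nearly linear time. For a uniformly random support of size $s$, with $s_*=\min(s,N-s)\ge\log_2N$, we obtain the sharp and symmetric threshold $2\log_2\binom Ns/\log_2s_*$. Here decoding takes polynomial time outside a narrow range of $s$, and time $N^{O(\log\log N)}$ inside it. Both results extend, with sharp constants, to Gaussian noise of standard deviation $N^\gamma$ and $s_*^\gamma$, respectively, for fixed $0\le\gamma<1/2$.

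## 1 Introduction

Compressed sensing asks how few linear measurements $y=Ax$ determine a signal $x\in\mathbb R^N$ of known structure. In digital communications the signal is a string of bits, and the matrix is structured as well: the signal passes through a filter, and the output is sampled. The rows of $A$ are then shifts of one sequence, so that $A$ is a partial circulant or Toeplitz matrix. Such matrices are cheap to store and to apply, and they are known to work well for sparse recovery [19].

Keiper [14] studied binary signals under *biased* random matrices of this type, whose entries have a positive mean. The basic example has entries in $\{0,1\}$. She showed that on the order of $\min(s,N-s)\log N$ measurements recover a signal with $s$ ones. Her experiments indicate that about $N/2$ measurements suffice whatever the sparsity is.

Without any structure, a well-chosen 0/1 matrix needs only about $2N/\log_2N$ rows. A circulant matrix, however, has only as many free entries as one row of a general matrix. We show that this restriction costs nothing to first order, provided that the filter and the sampling set can be designed and the signal can be slightly padded with zeros. Our filters are assembled from products of shift-register sequences, and our decoder is algebraic.

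### 1.1 Preliminaries

We write $\log$ for the logarithm to base 2 and $H$ for the binary entropy function. Vectors are indexed from $0$, and $v$ is identified with the polynomial $v(z)=\sum_jv(j)z^j$. A bar denotes reduction modulo 2.

For $b\in\mathbb R^P$, the *circulant matrix* $\Phi(b)$ has entries $b(\theta-j \bmod P)$, so that
$$\Phi(b)x=b(z)x(z)\bmod (z^P-1).$$
The *partial circulant matrix* $\Phi_\Theta(b)$ consists of the rows with index in $\Theta\subset\{0,\dots,P-1\}$. If $x\in\mathbb R^N$ with $N\le P$, then $\Phi_\Theta(b)x$ is formed after appending $P-N$ zeros to $x$. As a map on $\mathbb R^N$, this is a selection of rows of a $P\times N$ Toeplitz matrix.

We use standard facts on finite fields and BCH codes from [18]. Let $\mathbb F=\mathbb F_{2^k}$, with trace $\operatorname{Tr}(\xi)=\xi+\xi^2+\dots+\xi^{2^{k-1}}$. An *$r$-flat* is an affine $\mathbb F_2$-subspace of $\mathbb F$ of dimension $r$. Let $\operatorname{wt}(j)$ be the number of ones in the binary expansion of $j$. A function $\mathbb F\to\mathbb F_2$ of degree at most $d<k$ in the binary coordinates is an $\mathbb F$-linear combination of the monomials $\xi^j$ with $0\le j<2^k-1$ and $\operatorname{wt}(j)\le d$.

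The only deeper tool we need is the optimal analysis of the Reed–Muller test.

**Theorem 1.1** (Theorem 1 of [2]). *There is an absolute constant $\varepsilon_1>0$ with the following property. Let $1\le r\le k$, and let $f:\mathbb F_2^k\to\mathbb F_2$ differ from every polynomial of degree less than $r$ in at least $\delta2^k$ points. Then the sum of $f$ over a uniformly random $r$-flat equals $1$ with probability at least $\min(2^{r-1}\delta,\varepsilon_1)$.*

### 1.2 Reconstruction of Binary Signals

The decoder advocated in [10, 14] is least squares with box constraints,
$$\min\|Ax-y\|_2\quad\text{subject to}\quad x\in[0,1]^N.$$
By Propositions 2.3 and 3.1 of [10], a binary signal is the unique solution for its own measurements if and only if some vector in the row space of $A$ is negative on its support and positive elsewhere.

A subspace of dimension at most $M$ meets at most $2\sum_{i<M}\binom{N-1}i$ open orthants [7]. Hence, for every real matrix with at most $(1/2-\varepsilon)N$ rows, this program recovers only an exponentially small fraction of all binary signals. Going below $N/2$ requires a different decoder.

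### 1.3 Biased Matrices and Coin Weighing

For unstructured 0/1 matrices, the recovery of binary signals is the classical coin weighing problem.

**Theorem 1.2** (Erdős–Rényi [9], Lindström [17], Cantor–Mills [4]). *The least number of rows of a 0/1 matrix that is injective on $\{0,1\}^N$ is $(2+o(1))N/\log N$.*

The constructions behind the upper bound are recursive or tailor the columns individually. They do not produce shifts of one sequence.

The version for signals with $s$ ones is called quantitative group testing. For a random support of size $s=N^\vartheta$, $0<\vartheta<1$, the threshold is $2\log\binom Ns/\log s$. The lower bound goes back to Djackov [8], and it is attained by exhaustive search; see [11] for the history. The polynomial-time schemes of [11, 12] use unstructured designs and come within a constant factor, which is $(1+\sqrt\vartheta)/(1-\sqrt\vartheta)$ in [12]. Linear sparsity is treated in [20] and noise in [16].

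The closest work on the convolutional case that we know of is due to Clifford, Jalsenius and Sach [5]. They conjectured that $M$ consecutive outputs of a suitable 0/1 filter can carry $\Omega(M\log M)$ bits of information about $M\log M$ random input bits. We return to this in Section 3.

### 1.4 Main Result

For $b\in\{0,1\}^P$ we have $\Phi_\Theta(b)=\frac12\mathbb 1+\Phi_\Theta(b')$, where $\mathbb 1$ is the all-ones matrix and $b'\in\{\pm\frac12\}^P$. This is the biased form of [14], except that we choose the signs instead of drawing them independently.

By *noise of level $\sigma$* we mean a vector $e$, independent of the signal, with independent $\mathcal N(0,\sigma^2)$ entries. Level $0$ means that there is no noise. All asymptotic statements refer to $N\to\infty$.

**Theorem 1.3.** *Fix $0\le\gamma<1/2$ and $0<\varepsilon<1$. For each of Parts i)–iii) there are an order $P$ with $N\le P\le(1+o(1))N$, a filter $b\in\{0,1\}^P$ and a set $\Theta$ of $M$ rows with the stated properties.*

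*i) We have*
$$M=(2+o(1))\frac N{\log N},$$
*and every $x\in\{0,1\}^P$ can be computed from $\Phi_\Theta(b)x$ with $N(\log N)^{O(1)}$ operations. The filter and the decoder are found by a randomized algorithm that never errs and runs in expected polynomial time.*

*ii) The set $\Theta$ is a residue class modulo a divisor of $P$, and*
$$M=\frac{2+o(1)}{1-2\gamma}\cdot\frac N{\log N}.$$
*For noise of level at most $N^\gamma$, with probability $1-o(1)$ a decoder using $N(\log N)^{O(1)}$ arithmetic operations recovers all $x\in\{0,1\}^N$ from $\Phi_\Theta(b)x+e$.*

*iii) Let $s=s(N)$ satisfy $s_*:=\min(s,N-s)\ge\log N$. The matrix depends on $s$ only through $s_*$, and for large $N$*
$$M\le\frac{2+\varepsilon}{1-2\gamma}\cdot\frac{\log\binom Ns}{\log s_*}.$$
*For noise of level at most $s_*^\gamma$, a uniformly random $x\in\{0,1\}^N$ with $s$ ones is recovered from $\Phi_\Theta(b)x+e$ with probability $1-o(1)$. Decoding takes time $N^{O(\log\log N)}$. It takes polynomial time if $N/s_*$ is bounded, or if $N/s_*\ge(\log N)^C$. Here $C$ and the exponents may depend on $\varepsilon$.*

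*iv) Conversely, let $s$ and $x$ be as in iii), and let $A\in\{0,1\}^{M\times N}$ be any matrix with*
$$M\le\frac{2-\varepsilon}{1-2\gamma}\cdot\frac{\log\binom Ns}{\log s_*}.$$
*Assume that the noise has level $s_*^\gamma$, or that $\gamma=0$ and there is no noise. Then every decoder recovers $x$ from $Ax+e$ with probability $o(1)$.*

Taking $s=\lfloor N/2\rfloor$ in iv) shows that the constants in i) and ii) are optimal, too. Part iv) is the classical counting argument of [8, 9], which we include for completeness. Our contribution lies in Parts i)–iii).

## 2 Proof of Theorem 1.3

If we keep every $K$-th sample of a convolution, we observe a sum $b_1x_1+\dots+b_Kx_K$ of $K$ shorter convolutions. We will construct the filters $b_r$ so that one further convolution multiplies the $r$-th term by $2^{k-r}$. The terms can then be read off one after another modulo 2.

Several ingredients are known. The separation of unknowns by powers of two underlies [4, 17], and [3] carries it out with the Walsh transform. Decoding level by level modulo 2 is familiar from lattice constructions [1]. The circulant matrix of a maximal shift-register sequence is essentially a permuted Hadamard matrix [6], and products of shifts of such a sequence satisfy short linear recurrences [15].

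The main new difficulty is that each term is still convolved with a filter $c_r$ after the separation. This filter has to be invertible modulo 2 at almost all frequencies, and the remaining frequencies have to be supplied by few rows of the *same* circulant matrix. The following proposition provides both.

For a prime $k$, let $\ell$ be the power of two in $[k^3,2k^3)$ and put
$$m=2^k-1,\qquad T=\ell m,\qquad K=\lfloor k/2-k^{2/3}\rfloor. \tag{1}$$

**Proposition 2.1.** *Let $k$ be a sufficiently large prime. There are coprime polynomials $G,Q\in\mathbb F_2[z]$ with*
$$GQ=z^T-1,\qquad D:=\deg G\le2T\exp(-2k^{1/3}),$$
*a vector $\omega\in\{0,\pm1\}^T$ with $m$ nonzero entries, and vectors $b_r\in\{0,1\}^T$ and $c_r\in\mathbb Z^T$, $1\le r\le K$, such that:*

*a) $\omega b_r\equiv2^{k-r}c_r\pmod{z^T-1}$ over the integers;*

*b) $\bar c_r$ is coprime to $Q$;*

*c) $Q$ divides $\bar b_r$;*

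*d) for $B(z)=\sum_{r=1}^Kz^{K-r}b_r(z^K)$, the polynomial $\bar B$ is coprime to $G(z^K)$.*

*These objects can be found in expected time polynomial in $T$.*

For the proof we need to know that power sums over random subspaces do not vanish too often.

**Lemma 2.2.** *Let $k$ be a sufficiently large prime, $\lambda\in\mathbb F\setminus\{0\}$, $1\le j\le m-1$ and $1\le r\le\operatorname{wt}(j)$. For $E\subset\mathbb F$ put $f(E)=\sum_{\xi\in E}\operatorname{Tr}(\lambda\xi^j)$. Then*
$$\mathbb P(f(E)=1)\ge\frac1{4(k+1)}$$
*if $E$ is a uniformly random linear subspace of dimension $r$. The same holds if $r=k-K$ and $E$ is uniformly random among the $r$-flats that avoid $0$.*

*Proof.* We first show that $f(\xi)=\operatorname{Tr}(\lambda\xi^j)$ is far from every polynomial of degree less than $r$. Let $\varphi$ be the sum of $f$ and such a polynomial, and write $\varphi(\xi)=\sum_{i=0}^{m-1}\varphi_i\xi^i$.

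Since $k$ is prime, the $k$ exponents $2^aj\bmod m$ occurring in $f$ are distinct. They all have weight $\operatorname{wt}(j)\ge r$. Thus $\varphi_j=\lambda$, and exactly $k$ of the coefficients $\varphi_i$ with $\operatorname{wt}(i)\ge r$ are nonzero. In particular, $\varphi$ is a nonzero polynomial of degree less than $m$, so it equals $1$ at some number $w\ge1$ of nonzero points.

We have $\varphi_i=\sum_{\xi\ne0}\varphi(\xi)\xi^{-i}$. By the Vandermonde determinant, no $w$ consecutive coefficients all vanish. The $2^{k-r}-1$ integers from $2^k-2^{k-r}$ to $m-1$ all have weight at least $r$, so at most $k$ of them carry a nonzero coefficient. Therefore
$$2^{k-r}-1\le k+(k+1)(w-1),\qquad\text{that is,}\qquad w\ge\frac{2^{k-r}}{k+1}.$$
For large $k$ and a uniformly random $r$-flat $E$, Theorem 1.1 now gives
$$\mathbb P(f(E)=1)\ge\frac1{2(k+1)}. \tag{2}$$
If $r=k-K$, then $\mathbb P(0\in E)=2^{-K}\le1/(4(k+1))$, and the second claim follows.

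For the first claim, let $p$ be the probability that $f(U)=1$ for a uniformly random $r$-dimensional subspace $U$. Given $0\in E$, the flat $E$ is such a subspace. Given $0\notin E$, write $E=u+U_1$ with a subspace $U_1$, and choose a uniformly random hyperplane $U_0$ of $U_1$. Besides $U_1$, exactly two $r$-dimensional subspaces lie between $U_0$ and the span of $E$. Call them $U_2$ and $U_3$, in random order.

Their symmetric difference is $E$, so $f(E)=f(U_2)+f(U_3)$. Each of them is uniformly distributed, because the construction is invariant under $GL_k(\mathbb F_2)$. Hence the left side of (2) is at most $2p$. ∎

*Proof of Proposition 2.1.* Let $\alpha$ generate the multiplicative group of $\mathbb F$, and set
$$J=\{1\le j\le m-1:\operatorname{wt}(j)\le K\},\qquad g(z)=\prod_{j\in J}(z-\alpha^{-j}).$$
The set $J$ is closed under doubling modulo $m$, so $g\in\mathbb F_2[z]$. As $\ell$ is a power of two, $z^T-1=(z^m-1)^\ell$ over $\mathbb F_2$. We take
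$$G=g^\ell=g(z^\ell),\qquad Q=\big((z^m-1)/g\big)^\ell.$$
These polynomials are coprime because $z^m-1$ is squarefree. Hoeffding's inequality gives $|J|\le2^k\exp(-2k^{1/3})$, which implies the bound on $D=\ell|J|$.

**Definition of the filters.** For each $1\le r\le K$ and $0\le i<\ell$, choose independently a fair bit $\kappa_{r,i}$ and a uniformly random linearly independent tuple $(u_1,\dots,u_r)$ in $\mathbb F$. Put
$$U_{r,i}=\operatorname{span}(u_1,\dots,u_r),\qquad W_{r,i}=\{\beta:\operatorname{Tr}(u_1\beta)=\dots=\operatorname{Tr}(u_r\beta)=1\}.$$
By invariance under $GL_k(\mathbb F_2)$, the subspace $U_{r,i}$ is uniform among those of dimension $r$, and $W_{r,i}$ is uniform among the $(k-r)$-flats avoiding $0$. For $0\le t<T$ and $i=t\bmod\ell$, define
$$b_r(t)=\kappa_{r,i}\,1_{W_{r,i}}(\alpha^t),\qquad \omega(t)=\begin{cases}(-1)^{\operatorname{Tr}(\alpha^{-t})}&\text{if }i=0,\\0&\text{otherwise.}\end{cases}$$
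Since $\ell$ and $m$ are coprime, $\alpha^t$ runs once through $\mathbb F\setminus\{0\}$ when $t$ runs through a residue class modulo $\ell$.

**Verification of a).** Let $i=t\bmod\ell$ and $\xi=\alpha^{-t}$. The flat $W_{r,i}$ avoids $0$ and is a coset of the orthogonal complement of $U_{r,i}$ under the trace form. Hence
$$\sum_{t'}\omega(t-t')b_r(t')=\kappa_{r,i}\sum_{\beta\in W_{r,i}}(-1)^{\operatorname{Tr}(\xi\beta)}=\pm2^{k-r}\kappa_{r,i}\,1_{U_{r,i}}(\xi).$$
This proves a), with $\bar c_r(t)=\kappa_{r,i}1_{U_{r,i}}(\alpha^{-t})$.

**Verification of c).** The indicator of $W_{r,i}$ is a product of $r\le K$ linear forms and vanishes at $0$. It is therefore a combination of the monomials $\beta^j$ with $j\in J$. So $\bar b_r$ is an $\mathbb F$-linear combination of the sequences $t\mapsto1_{\{t\equiv i\bmod\ell\}}\alpha^{jt}$ with $j\in J$.

Modulo $z^T-1$, multiplication by $z^\ell$ multiplies such a sequence by $\alpha^{-j\ell}$. Consequently $G$ multiplies it by $g(\alpha^{-j})^\ell=0$. Thus $GQ$ divides $G\bar b_r$, which is c).

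**Verification of b).** Suppose that $X=\sum_{i<\ell}\kappa_iY_i$, where the $\kappa_i$ are fair bits, the $Y_i$ are random elements of $\mathbb F$, and all these variables are independent. Suppose also that $\mathbb P(\operatorname{Tr}(\lambda Y_i)=1)\ge1/(4(k+1))$ for all $i$ and all $\lambda\ne0$. Then, for $\lambda\neq 0$ and large $k$,
$$0\le\mathbb E(-1)^{\operatorname{Tr}(\lambda X)}=\prod_{i<\ell}\big(1-\mathbb P(\operatorname{Tr}(\lambda Y_i)=1)\big)\le\exp\Big(-\frac{k^3}{4(k+1)}\Big)\le2^{-k}.$$
Fourier inversion yields
$$\mathbb P(X=v)\le2^{1-k}\qquad\text{for every }v. \tag{3}$$

The roots of $Q$ are $1$ and the elements $\alpha^{-j}$ with $1\le j\le m-1$ and $\operatorname{wt}(j)>K$. At these points,
$$\bar c_r(1)=\sum_i\kappa_{r,i},\qquad\bar c_r(\alpha^{-j})=\sum_i\kappa_{r,i}\sum_{\xi\in U_{r,i}}\xi^j.$$
The first sum is nonzero in $\mathbb F_2$ with probability $1/2$. By Lemma 2.2, the bound (3) applies to the second sum. Since $\bar c_r$ has coefficients in $\mathbb F_2$, it suffices to test one root from each of at most $(m-1)/k$ conjugacy classes.

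For each $r$, property b) therefore holds with probability at least $1/2-2/k$. The choices for different $r$ are independent, and we fix successful ones for $r=1,\dots,K-1$.

**Verification of d).** Only the choices for $r=K$ are still random. The polynomial $G(z^K)$ has at most $K|J|$ distinct roots $\zeta$ in the algebraic closure of $\mathbb F$. Each of them satisfies $\zeta^K=\alpha^{-j}$ for some $j\in J$. The value $\bar B(\zeta)$ is the sum of a fixed element and
$$\bar b_K(\alpha^{-j})=\sum_i\kappa_{K,i}\sum_{\beta\in W_{K,i}}\beta^{m-j}.$$
Here $\operatorname{wt}(m-j)=k-\operatorname{wt}(j)\ge k-K$, so the second claim of Lemma 2.2 and (3) apply. Property d) thus fails with probability at most $K|J|2^{1-k}=o(1)$. With probability $1/2-o(1)$, the last filter satisfies both b) and d).

Finally, $\mathbb F$ and $\alpha$ can be found by exhaustive search, and b) and d) can be tested with Euclid's algorithm. Each filter requires a bounded expected number of trials. ∎

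The next lemma is the basic decoding step.

**Lemma 2.3.** *Let $r\le K$ and $v_1,\dots,v_r\in\mathbb Z^T$, and let $y=b_1v_1+\dots+b_rv_r$, with all products taken modulo $z^T-1$. Then the entries of $\omega y$ are divisible by $2^{k-r}$, and $\omega y$ determines $\bar v_r\bmod Q$.*

*Proof.* By a), we have $2^{r-k}\omega y=\sum_{a\le r}2^{r-a}c_av_a$. Modulo 2 this equals $\bar c_r\bar v_r$. Now reduce modulo $Q$ and multiply by the inverse of $\bar c_r$, which exists by b). ∎

Once $v_r$ is known, we subtract $2^{k-r}c_rv_r$ from $\omega y$ and apply the lemma with $r-1$ in place of $r$.

We will always choose $k$ in the following way. Given a large number $X$, let $k(X)$ be the largest prime $k$ with $k^2T\le X$. We have $\log T=k+O(\log k)$, and the ratio of consecutive primes tends to $1$. Hence, as $X\to\infty$,
$$k=(1-o(1))\log X,\qquad K=(\tfrac12-o(1))\log X,\qquad KD=o(T). \tag{4}$$

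*Proof of Theorem 1.3.* We begin with **Part i)**. Let $k=k(N)$, and consider first the order $KT$. We use the filter $B\in\{0,1\}^{KT}$ from d) and the rows
$$\Theta_0=\{0\le\theta<KT:\theta\equiv K-1\bmod K\}\ \cup\ \{0,\dots,KD-1\}.$$
Write a binary signal as $x(z)=\sum_{r=1}^Kz^{r-1}x_r(z^K)$ with $x_r\in\{0,1\}^T$, and let $Y=Bx\bmod(z^{KT}-1)$.

**The initial rows.** Over $\mathbb F_2$ we have $z^{KT}-1=G(z^K)Q(z^K)$, and $Q(z^K)$ divides $\bar B$ by c). Therefore
$$\bar Y=Q(z^K)\,p(z)\qquad\text{with}\quad\deg p<KD.$$
Since $Q(0)=1$, the first $KD$ entries of $Y$ determine $p$ by division of power series. Hence they determine all of $\bar Y$. By d), we obtain the remainder of $\bar x$ modulo $G(z^K)$. This remainder equals
$$\sum_{r=1}^Kz^{r-1}(\bar x_r\bmod G)(z^K),$$
so we know $\bar x_r\bmod G$ for every $r$.

**The equally spaced rows.** The entries $Y(K-1+Kt)$, $0\le t<T$, form the vector
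$$b_1x_1+\dots+b_Kx_K\bmod(z^T-1). \tag{5}$$
Lemma 2.3 gives $\bar x_K\bmod Q$. By the Chinese remainder theorem we now know $\bar x_K$ modulo $GQ=z^T-1$. As $x_K$ is binary, this is $x_K$ itself. We remove its contribution and continue with $x_{K-1},\dots,x_1$.

After the required inverses have been precomputed, the procedure uses $O(1)$ polynomial multiplications and divisions of length $KT$, and $O(K)$ of length $T$. With fast arithmetic this takes $KT(\log T)^{O(1)}$ operations.

**Adjusting the length.** Let $L=\lceil N/(KT)\rceil$ and $P=LKT$, so that $N\le P\le(1+1/k)N$. Take
$$b(z)=B(z^L),\qquad\Theta=\{L\theta+i:\theta\in\Theta_0,\ 0\le i<L\}.$$
The matrix $\Phi_\Theta(b)$ applies $\Phi_{\Theta_0}(B)$ separately to the $L$ residue classes of coordinates modulo $L$. Its number of rows lies between $LT$ and $L(T+KD)$. By (4), this is $(1+o(1))P/K=(2+o(1))N/\log N$, which proves i).

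We next describe a construction common to **Parts ii) and iii)**. In it, the appended zeros take over the role of the initial rows.

The construction uses a short filter $h\in\{0,1\}^n$ and a set $\Omega\subset\{0,\dots,n-1\}$ of $R$ residues, both specified later. Put $S=N$ in Part ii) and $S=s_*$ in Part iii). Our choices will satisfy
$$N/n=S^{1-o(1)},\qquad M=O(S^2). \tag{6}$$
Let $k=k(N/n)$ and
$$K'=K-\lceil\gamma\log S\rceil,\qquad N'=\Big\lceil\frac N{K'}\Big\rceil,\qquad L=\Big\lceil\frac{N'+n}{n(T-D)}\Big\rceil,\qquad P=K'nLT.$$
Then $K'=(\frac12-\gamma+o(1))\log S$ by (4). Since $L\ge k$ and $D=o(T)$, we have $N\le P\le(1+o(1))N$. Define
$$b(z)=\sum_{r=1}^{K'}z^{K'-r}\,h(z^{K'})\,b_r(z^{K'nL}),$$
$$\Theta=\{K'-1+K'p:\ 0\le p<nLT,\ p\bmod n\in\Omega\}.$$
The exponents occurring in $b$ are distinct and smaller than $P$, so $b\in\{0,1\}^P$. The number of rows is
$$M=RLT=\frac{2+o(1)}{1-2\gamma}\cdot\frac Rn\cdot\frac N{\log S}. \tag{7}$$

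For $x\in\{0,1\}^N$, write
$$x(z)=\sum_{r=1}^{K'}z^{r-1}x_r(z^{K'}),\qquad h(z)x_r(z)=\sum_{0\le\theta<nL}z^\theta v_{r,\theta}(z^{nL}).$$
We have $\deg(hx_r)<N'+n\le nL(T-D)$, and consequently
$$\deg v_{r,\theta}<T-D=\deg Q. \tag{8}$$
For each $\theta<nL$ with $\theta\bmod n\in\Omega$, the measurements with $p\equiv\theta\bmod nL$ form a vector $y_\theta+e_\theta$. Here $e_\theta$ is a part of the noise, and
$$y_\theta=\sum_{r=1}^{K'}b_rv_{r,\theta}\bmod(z^T-1).$$

**Removal of the noise.** Each entry of $\omega e_\theta$ is a centered Gaussian variable with standard deviation at most $2^{k/2}S^\gamma$. The entries of $\omega y_\theta$ are multiples of
$$2^{k-K'}\ge2^{k^{2/3}}\cdot2^{k/2}S^\gamma.$$
We round $\omega(y_\theta+e_\theta)$ to the nearest such multiples. This gives all vectors $\omega y_\theta$ exactly, outside an event of probability at most $2M\exp(-4^{k^{2/3}}/8)$. The event depends only on the noise. Its probability is $o(1)$, because $\log M=O(k)$ by (6).

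**Reduction to syndromes.** By Lemma 2.3 and (8), we obtain the whole of $\bar v_{r,\theta}$ for $r=K'$ and all sampled $\theta$. In other words, we obtain the *syndrome*
$$(hx_r)(p)\bmod2\qquad\text{for all }p\ge0\text{ with }p\bmod n\in\Omega. \tag{9}$$
If $x_r$ can be computed from its syndrome, then we know the integer vectors $v_{r,\theta}$ and can pass to $r-1$. It remains to choose $h$ and $\Omega$ so that this is possible.

For **Part ii)** take $n=R=1$ and $h=1$. The syndrome is $x_r$ itself, and $\Theta$ is a residue class modulo $K'$. Condition (6) holds, and (7) is the asserted number of rows. The running time is bounded as in Part i).

For **Part iii)** we may assume $s=s_*\le N/2$. Indeed, subtracting the data from the measurements of the all-ones signal gives noisy measurements of the complementary signal.

Let $\rho=s/N$, and fix $0<\eta<1$ with $2(1+\eta)^2<2+\varepsilon$. Put $\tau=\lceil9\eta^{-2}\ln s\rceil$. Let $n=2^a-1$ be the smallest number of this form with $\rho n\ge\tau$, and let $q=\lfloor(1+\eta)\rho n\rfloor$. Then $n+1\le4\tau/\rho$, so $N/n=s^{1-o(1)}$.

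Chernoff's bound also holds for sampling without replacement [13]. A fixed set of at most $n$ coordinates therefore contains more than $q$ ones with probability at most
$$\exp(-\eta^2\rho n/3)\le s^{-3}. \tag{10}$$
In both of the following cases we will achieve
$$R/n\le(1+\eta)^2H(\rho). \tag{11}$$
Since $NH(\rho)=(1+o(1))\log\binom Ns$, Equation (7) then gives the asserted number of rows. It also gives $M=O(s\log N)=O(s^2)$, as required in (6).

**The case $\rho^{-\eta}\ge4\tau$.** Take the binary BCH code of length $n$ that corrects $q$ errors. Its generator polynomial $g_0$ has degree $R\le qa$, and
$$R/n\le(1+\eta)\rho\log(4\tau/\rho)\le(1+\eta)^2\rho\log(1/\rho).$$
This proves (11). It also shows $R<n$ for large $N$, since $\rho\to0$ in this case. Let $h$ be the 0/1 polynomial with $\bar h=(z^n-1)/g_0$, and let $\Omega=\{n-R,\dots,n-1\}$.

Cut $x_r$ into consecutive blocks of length $n$. As $\deg h=n-R$, the syndrome (9) consists of the bits $(\bar h\bar u)(\theta)$, $\theta\in\Omega$, for each block $u$ separately. These $R$ linear forms are independent, because $h(0)=1$. They vanish on every codeword $g_0p$ with $\deg p<n-R$, because $\bar hg_0p=(z^n-1)p$.

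Hence they form a parity-check matrix of the code. A BCH decoder recovers every block with at most $q$ ones in polynomial time. There are $O(s)$ blocks in total, so by (10) all of them are recovered with probability $1-o(1)$. For large $N$, this case includes the range $N/s\ge(\log N)^{2/\eta}$.

**The case $\rho^{-\eta}<4\tau$.** Now $1/\rho\le(\log s)^{O(1)}$ and $N=s^{1+o(1)}$. Let
$$R=\min\big(n,\lceil(1+2\eta)nH(\rho)\rceil\big).$$
Since $nH(\rho)\ge2\rho n\to\infty$, the bound (11) holds for large $N$. If $R=n$, we take $h=1$ and all residues. Otherwise let $\Omega$ be any set of $R$ residues, and draw $h$ uniformly from $\{0,1\}^n$.

We recover $x_r$ bit by bit, as in feedback decoding of convolutional codes. Suppose that its entries before position $p$ are known, and let $u^*=(x_r(p),\dots,x_r(p+n-1))$. After subtracting the known part, the syndrome gives $R$ of the first $n$ coefficients of $\bar h\bar u^*$. We search for a vector $u\in\{0,1\}^n$ with at most $q$ ones that produces the same $R$ bits, and we output $u(0)$.

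If $u(0)\ne u^*(0)$, then $\bar u+\bar u^*$ is invertible modulo $z^n$. Hence $\bar h(\bar u+\bar u^*)\bmod z^n$ is uniformly distributed, and this $u$ passes the test with probability $2^{-R}$. The number of candidates is
$$V=\sum_{i\le q}\binom ni\le2^{(1+\eta)nH(\rho)}.$$
For $(1+\eta)\rho\le1/2$, this bound follows from the concavity of $H$. Otherwise it follows from $H(\rho)\ge2\rho$. Thus $V2^{-R}\le2^{-2\eta\tau}\le s^{-3}$.

By this estimate and (10), the first error occurs at a given bit with probability at most $2s^{-3}$. There are at most $2N$ bits, so the total error probability over $h$ and $x$ is $o(1)$. We fix an $h$ for which the error probability over $x$ is $o(1)$.

The running time is $V\cdot N^{O(1)}$, and $\log V=O(\tau\log(2/\rho))$. This is $O(\log N\log\log N)$ throughout the present case, and $O(\log N)$ if $1/\rho$ is bounded. Part iii) follows.

It remains to prove **Part iv)**. Put $\sigma=s_*^\gamma$. In the noiseless case we add a vector $e$ that is uniform on $(-\frac12,\frac12)^M$, which the decoder can remove by rounding. In either case, the density of $e$ is at most $\sigma^{-M}$, and its entries have variance at most $\sigma^2\le s_*$.

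The entries of $Ax$ are hypergeometric with variance at most $s_*$. By Markov's inequality, $y=Ax+e$ lies with probability at least $1-1/\log s_*$ in the ball $\mathcal B$ of radius $(2Ms_*\log s_*)^{1/2}$ around $\mathbb Ey$. A decoder assigns each point of $\mathcal B$ to only one signal. Its success probability is therefore at most
$$\frac1{\log s_*}+\frac{\sigma^{-M}\operatorname{vol}\mathcal B}{\binom Ns}\le\frac1{\log s_*}+\frac{\big(C_0\,s_*^{1-2\gamma}\log s_*\big)^{M/2}}{\binom Ns},$$
where $C_0$ is an absolute constant. By the assumption on $M$, the last term is at most $\binom Ns^{-\varepsilon/2+o(1)}$. ∎

**Remark 2.4.** Identity a) can be seen in a small example with $k=3$ and $\ell=1$. For $\alpha^3=\alpha+1$, the sequences $\operatorname{Tr}(\alpha^t)$ and $\operatorname{Tr}(\alpha^t)\operatorname{Tr}(\alpha^{t+1})$ are
$$b_1=(1,0,0,1,0,1,1),\qquad b_2=(0,0,0,0,0,1,1).$$
With $\omega=(-1,-1,-1,1,-1,1,1)$, one finds $\omega b_1=-4$ and $\omega b_2=2(-1+z^4-z^6)$ modulo $z^7-1$. The parameters in (1) are chosen for the asymptotics, and we make no claim about small values of $N$.

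## 3 Equally Spaced and Consecutive Samples

The sampling set in Part i) is almost periodic, and in Part ii) it is equally spaced but the signal is padded. One of these two corrections is unavoidable.

**Proposition 3.1.** *Let $K\ge2$ divide $P$, and let $\Theta$ be a residue class modulo $K$. Then there is no $b\in\{0,1\}^P$ for which $\Phi_\Theta(b)$ is injective on $\{0,1\}^P$.*

*Proof.* After a cyclic shift, the measurements have the form (5), with $T=P/K$ and binary vectors $b_r$. Let $x_r=0$ for $r>2$. The choices $(x_1,x_2)=(b_2,0)$ and $(x_1,x_2)=(0,b_1)$ give the same measurements. They are different signals unless $b_1=b_2=0$, and in that case $x_1$ does not affect the measurements at all. ∎

For consecutive samples we do not obtain exact recovery. Our filters do, however, give Toeplitz matrices of the kind sought in [5], with the best possible constant. We write $\operatorname{Ent}$ for Shannon entropy in bits.

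**Corollary 3.2.** *Let $M\to\infty$ and $N/M\to\infty$, and let $x$ be uniform on $\{0,1\}^N$. There is a Toeplitz matrix $A\in\{0,1\}^{M\times N}$ with*
$$\operatorname{Ent}(Ax)\ge(\tfrac12-o(1))\min(N,M\log M).$$
*If $M\log M\le N\le M^{1+o(1)}$, then no matrix in $\{0,1\}^{M\times N}$ achieves a larger leading constant.*

*Proof.* Let $k=k(M)$, $L=\lfloor M/T\rfloor$ and $M'=LT=(1-o(1))M$. Put $K'=\min(K,\lfloor N/(2M')\rfloor)$.

For $r\le K'$, consider the square block formed by the first $M'$ rows and the $M'$ columns starting at $2(r-1)M'$. Different blocks meet disjoint sets of diagonals. We can therefore choose a Toeplitz matrix whose $r$-th block is $\Phi(b_r(z^L))$.

Condition on all entries of $x$ except the first $L(T-D)$ in each of the $K'$ column blocks, and subtract the contribution of the fixed entries. The first $M'$ measurements then split into $L$ vectors of the form $\sum_{r\le K'}b_rv_r$, with binary $v_r$ of degree less than $\deg Q$. Repeated use of Lemma 2.3 recovers all the $v_r$. Hence $\operatorname{Ent}(Ax)\ge K'L(T-D)$, and (4) gives the lower bound.

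For the upper bound, each measurement by a 0/1 row is binomial and has entropy at most $\frac12\log N+O(1)$. ∎

## 4 Outlook and Future Work

We have shown that the shifts of one designed 0/1 sequence, of length $(1+o(1))N$, determine all binary signals of length $N$ with as few measurements as an arbitrary 0/1 matrix, up to a factor $1+o(1)$. Under the assumptions of Theorem 1.3, the same holds for random sparse or dense signals and under Gaussian noise. Three questions remain.

First, our construction needs an order $P$ with a large divisor of the form $2^k-1$. We do not know whether Part i) holds for every order, in particular for primes, or whether it holds with consecutive rows.

Second, the filters are found by random trials followed by an exact test. A deterministic polynomial-time construction would require an explicit choice of the subspaces in Proposition 2.1. It would also be desirable to decode in polynomial time in the remaining range of Part iii), where $N/s_*$ is unbounded but at most polylogarithmic.

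Third, our decoder depends on the arithmetic of the filter and says nothing about the independent random generators of [14]. It would be interesting to know whether $O(N/\log N)$ samples of a random 0/1 convolution determine almost every binary signal, even by exhaustive search.
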